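# Three Words and a Length: Minimax Bounds for Discrete ICA with Dense Topics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many documents are needed to learn the semi-parametric discrete independent component analysis (DICA) model. We treat dense, regularly spread topics with at least inverse-polynomial separation, intensities with a common mean and a fixed coefficient of variation, and document lengths at which Poisson noise dominates. Two noise levels govern the answer: a level $\tau$ for a word and another for the document length. Let $\tau_*$ be the smaller one. For bounded intensities, the minimax Wasserstein error for their unknown distributions is asymptotic to an explicit constant times $\log\tau_*/\log N$. This holds when the number $N$ of documents is superpolynomial in the vocabulary size and $\log\log N=o(\log\tau_*)$. For the topics, we prove matching bounds at small error. If the intensities can first depart from normality at cumulant order $r$, then the first three orders cost a factor $\tau$ each, and every further order costs $\tau_*$. The lower bounds hold for all estimators. Moment matching attains them, with no guarantee on running time.

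## 1 Introduction

Latent Dirichlet allocation (LDA) [1] can be learned from its first three moments [2]. Podosinnikova, Bach and Lacoste-Julien [3] extended this approach to discrete ICA, where the topic intensities are independent and otherwise arbitrary. For gamma intensities, they bounded the sampling error of their second cumulant and conjectured a bound for the third. They closed by asking about learning the distributions of the intensities. In this paper, we find the statistical limits of both tasks for dense topics, under the assumptions of Section 2, with the number of topics allowed to grow. We obtain the minimax error for bounded intensity distributions with its exact constant, in a range of superpolynomial sample sizes. We also obtain the sample complexity of accurate topic recovery up to a constant factor. Both results depend on a feature of DICA that general ICA lacks: every topic sums to one, so the document length measures the sum of the sources, whatever the topics are.

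## 2 What is there to learn in discrete ICA?

**Notation.** There are $N$ independent documents, $M$ words and $K$ topics, and $L$ is the expected document length. The vector of ones is $\mathbf 1$. The norm $\|\cdot\|$ is Euclidean for vectors; for matrices and multilinear forms it is the supremum over unit vectors. The letter $C$ denotes a large constant that may change from line to line. Unless stated otherwise, it depends only on the fixed parameters $c,H,r,b$ below.

**The model.** The topic matrix $D$ has columns $d_1,\dots,d_K$ in the probability simplex. A document is a vector $x$ of conditionally independent counts:
$$
x_m\mid\alpha\sim\mathrm{Poisson}(y_m),\qquad y=D\alpha,\qquad \alpha_k=\frac LK+\sigma Z_k,\qquad \sigma=\frac{L}{K\sqrt c}.
$$
The $Z_k$ are independent, with mean $0$ and variance $1$. Intensities are nonnegative, so $Z_k\ge-a$ with $a:=\sqrt c$. The law $\nu_k$ of $Z_k$ is unknown and may depend on $k$. Its $j$-th cumulant is $\kappa_{jk}$. Gamma intensities of shape $c$ give the symmetric gamma-Poisson (GP) model of [3].

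**Topics.** Fix $H\ge10$. The class $\mathcal D$ consists of the topic matrices with
$$
D_{mk}\le\frac HM,\qquad \frac\gamma H\|v\|\le\sqrt M\,\|Dv\|\le H\gamma\|v\|\quad\text{for all }v\perp\mathbf 1 .
$$
Thus the topics are dense and form a roughly regular simplex of relative size $\gamma$. Throughout, we assume
$$
K\ge8,\qquad M\ge2K,\qquad K^{-H}\le\gamma\le1,\qquad 1\le L\le K^2/\gamma^2. \tag{1}
$$

**Intensities.** We use two classes of laws on $[-a,\infty)$ with mean $0$ and variance $1$.

- For $b>1/a$, the class $\mathcal B$ contains all such laws supported in $[-a,b]$.
- For $r\ge3$, the class $\mathcal A_r$ contains those with $\mathbb EZ^{2r}\le H$ and $\max_{3\le j\le r}|\kappa_j|\ge1/H$.

The standardized gamma law lies in $\mathcal A_3$ when $H$ is large.

**Errors.** We use the $\ell_1$-error of [3] and the Wasserstein distance $W_1$, each after the best relabeling:
$$
\mathrm{err}_{\ell_1}=\min_\pi\frac1{2K}\sum_k\|\hat d_{\pi(k)}-d_k\|_1,\qquad
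\mathrm{err}_W=\min_\pi\max_kW_1(\hat\nu_{\pi(k)},\nu_k).
$$
An estimator *achieves* an error level if it does so with probability at least $0.95$ for every model in the class. It may use the parameters that define the class.

## 3 Limits of moment matching

### 3.1 Cumulants and two noise levels

For $j\ge2$ and $h_1,\dots,h_j\in\mathbb R^M$, let
$$
T_j(h_1,\dots,h_j):=\sigma^{-j}\,\mathrm{cum}\big(\langle h_1,y\rangle,\dots,\langle h_j,y\rangle\big)=\sum_k\kappa_{jk}\prod_{i=1}^j\langle h_i,d_k\rangle .
$$
Up to scale, $T_2$ and $T_3$ are the DICA cumulants $S$ and $T$ of [3]. Put
$$
q(h)^2:=\|D^\top h\|^2+\frac{K^2}{LM}\|h\|^2 .
$$

**Proposition 3.1.** *For $D\in\mathcal D$, there is a multilinear unbiased estimate of $T_j$, computed from $j$ documents, whose second moment at $(h_1,\dots,h_j)$ is at most*
$$
(Cj)^{Cj}\,\max_k\mathbb EZ_k^{2j}\,\prod_iq(h_i)^2 .
$$

Each argument of the cumulant therefore has its own price. A vector that isolates one topic costs about $\tau$, and the vector $\mathbf 1$, which reads the document length, costs $q(\mathbf 1)^2=\tau_{\rm len}$, where
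$$
\tau:=\frac{K^2}{\gamma^2L},\qquad \tau_{\rm len}:=K+\frac{K^2}L,\qquad \tau_*:=\min(\tau,\tau_{\rm len}).
$$
By (1), all three are at least $1$. Since $\langle\mathbf 1,d_k\rangle=1$, we have
$$
T_j(\cdot,\cdot,\cdot,\mathbf 1,\dots,\mathbf 1)=\sum_k\kappa_{jk}\,d_k\otimes d_k\otimes d_k . \tag{2}
$$
This joint cumulant of three words and the length has the diagonal structure of $T$, with weights from order $j$. The next two theorems show that no estimator improves on the cheaper of $T_j$ and (2).

### 3.2 The distributions of the intensities

**Theorem 3.2.** *Fix $c,H,b$. Let $\delta^*$ be the infimum of the achievable values of $\mathrm{err}_W$ over $D\in\mathcal D$ and $\nu_1,\dots,\nu_K\in\mathcal B$. Along any sequence of parameters satisfying (1), $\log M=o(\log N)$ and $\log\log N=o(\log\tau_*)$,*
$$
\delta^*=(1+o(1))\;\frac\pi2\sqrt{ab-1}\;\frac{\log\tau_*}{\log N}.
$$
*If instead (1) holds, $\tau_*\to\infty$ and $N\le\tau_*^{A}$ for a fixed $A$, then $\liminf\delta^*>0$. Both lower bounds hold even if $D$ and all but one of the laws are known.*

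This answers the closing question of [3] for these classes. For example, let $L=K$, so that $K\le\tau_*\le2K$. Then no sample size polynomial in $K$ gives consistent estimates. In the superpolynomial range of the theorem, the error is asymptotic to $\frac\pi2\sqrt{ab-1}\,\log K/\log N$. Neither ignorance of the topics nor their separation $\gamma$ affects the constant.

For a single bounded Poisson mixture, the $W_1$ rate is $\log\log N/\log N$ up to constants [5]. Gaussian mixtures behave similarly [6], and $j$ moments determine a bounded law to accuracy $O(1/j)$ [7]. Here the noise comes from a growing number of other sources and is not given in advance. The main task is to show that its effective level is $\tau_*$. The factor $\pi/2$ comes from the approximation theorems of Favard and Nikolskii [9, 10]. Cai and Low [8] earlier obtained an exact minimax constant from polynomial approximation, for a functional of Gaussian means.

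### 3.3 The topics

Call $r$ *admissible* if some compactly supported law on $[-a,\infty)$ has mean $0$, variance $1$, $\kappa_j=0$ for $3\le j<r$, and $\kappa_r\ne0$. The order $r=3$ is always admissible, $r=4$ is admissible when $c\ge1$, and any $r$ is admissible when $c\ge2r$ (Appendix C.1). For instance, if each topic is switched on or off by a fair coin, then $c=1$ and the tensor $T$ of [3] is zero.

**Theorem 3.3.** *Assume (1). Let $N^*$ be the smallest number of documents with which $\mathrm{err}_{\ell_1}\le\varepsilon$ is achievable over $D\in\mathcal D$ and $\nu_1,\dots,\nu_K\in\mathcal A_r$. Put*
$$
N_r:=\frac{\gamma^2}{\varepsilon^2}\Big(M\tau^2+K\,\tau^3\,\tau_*^{\,r-3}\Big).
$$
*(a) If $\varepsilon\le\gamma/C$, then $N^*\le CN_r$.*

*(b) If $r$ is admissible, $H$ is large enough in terms of $c$ and $r$, and $\varepsilon\le\min\{\gamma,(\log K)^{-1/2}\}/C$, then $N^*\ge N_r/C$. This holds even if all the laws $\nu_k$ are known.*

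The first term pays for the span of the topics, and the second for their position within it. When $L=K$, $\gamma=1$ and $M\le K^2$, the rate is $K^{r+1}/\varepsilon^2$. Thus each cumulant that may vanish costs a factor $K$.

The analysis in [3] divides the conjectured error of $\hat T$ by the cube of the smallest singular value of $\sigma D$. On $\mathcal D$, that bound is small only when $N\gtrsim M^3\tau^3$. Theorem 3.3 lowers this to $M\tau^2+K\tau^3$ for skewed intensities, including gamma ones. Over $\mathcal A_3$ and in the range of (b), it cannot be lowered further.

Minimax rates for topics are known under anchor words [11] and, for fixed $K$ and $M$, under a Dirichlet prior [12]. Noiseless ICA with nonzero kurtosis needs of order $K/\varepsilon^2$ samples [13]. It is also known that the first informative moment sets the exponent of the noise level as the signal vanishes [14, 15, 16]. Applied directly, that principle suggests the factor $\tau^r$, which is too large when $r>3$ and $\tau_{\rm len}\ll\tau$. Our bounds are uniform in the dimensions and allow the total signal-to-noise ratio $K/\tau$ to be large.

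## 4 The estimator

The estimator follows the whitening and diagonalization scheme of [2, 3]. As in Auddy and Yuan [13], it estimates tensors robustly on a net and then fits an orthogonally decomposable tensor. Set $n_j=j$ if $\tau\le\tau_{\rm len}$, and $n_j=3$ otherwise. In both cases,
$$
\tau^{n_j}\tau_{\rm len}^{\,j-n_j}=\tau^3\tau_*^{\,j-3}. \tag{3}
$$
For $u\in\mathbb R^K$, let $u'$ denote its last $K-1$ coordinates.

**Algorithm 1.** Each step uses a fresh fifth of the corpus. Steps 2 and 3 estimate forms by Lemma A.1, and Steps 4 and 5 use plain averages.

1. *Center.* Let $\hat d_0$ be the vector of empirical word frequencies. Put $h(u)=\sqrt M\gamma^{-1}(u-\langle u,\hat d_0\rangle\mathbf 1)$.
2. *Whiten.* Estimate the symmetric matrix of the form $T_2(h(\cdot),h(\cdot))$. From its top $K-1$ eigenpairs, form $W=\hat\Lambda^{-1/2}\hat U^\top$. Put $g(u)=K^{-1/2}u_1\mathbf 1+h(W^\top u')$.
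3. *Diagonalize.* For $3\le j\le r$, estimate the $n_j$-linear form $\mathcal T_j=T_j(g(\cdot),\dots,g(\cdot),\mathbf 1,\dots,\mathbf 1)$. Choose an orthonormal basis $(\hat o_k)$ and weights $t_{jk}$ minimizing $\max_j\|\hat{\mathcal T}_j-\sum_kt_{jk}\hat o_k^{\otimes n_j}\|$.
4. *Fix the signs.* For each $k$, pick $j$ maximizing $|\hat{\mathcal T}_j(\hat o_k,\dots,\hat o_k)|$. Estimate the same cumulant with one argument $g(\hat o_k)$ replaced by $\mathbf 1$. If the two values have opposite signs, negate $\hat o_k$. Output $\hat d_k=\hat d_0+\gamma M^{-1/2}W^\dagger\hat o_k'$.
5. *Recover the laws.* Estimate $\kappa_{jk}$ through $\mathcal T_j(\hat o_k,\dots,\hat o_k)$, for $j$ up to nearly $\log N/\log\tau_*$. Convert these cumulants into a distribution by formula (6).

Appendix B analyzes the algorithm. The nets and the minimization in Step 3 are not computationally efficient.

## 5 Why other statistics do not help

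Both lower bounds reduce to bounding derivatives of $F(y)=\mathbb E[f(x)\mid y]$ along a topic $d_l$, for an arbitrary statistic $f$. We give half of the topics a smooth background law and write $d_l=d_*+v_l$, where $d_*$ is the average background topic. A derivative along $v_l$ contributes a factor $1/\tau$ to the Fisher information. A derivative along $d_*$ can be absorbed by either the Poisson noise or the background intensities, and contributes $1/\tau_{\rm len}$.

Changing one law while preserving $j-1$ moments produces $j$ derivatives, which gives Theorem 3.2. For Theorem 3.3, we rotate the other topics about their mean and use the cumulant form of Stein's identity [17]. The vanishing cumulants force $r$ derivatives, and skew-symmetry forces three of them to be along the $v_l$. Appendix C gives the proofs.

## 6 Conclusion

For dense topics in the ranges we treated, cumulants are statistically optimal for both parts of the DICA model, provided the document length fills the extra arguments whenever it is less noisy than a word. The topics can be learned from polynomially many documents. The distributions of the intensities cannot, once $\tau_*$ grows as a power of $K$. We have not treated sparse topics, unequal means or variances, or a shape parameter $c$ that shrinks with $K$. Whether polynomial-time estimators attain the same bounds remains open.

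## A Appendix. Estimation of the cumulants

Let $f$ be a polynomial or a finitely supported function of the counts, and let $F(y)=\mathbb E[f(x)\mid y]$. Parseval's identity for the Charlier polynomials (see, e.g., [18]), applied in each coordinate, gives
$$
\mathbb E\big[|f|^2\mid y\big]=\sum_{p\ge0}\frac1{p!}\sum_{m_1,\dots,m_p}y_{m_1}\cdots y_{m_p}\,\big|\partial_{m_1}\cdots\partial_{m_p}F(y)\big|^2 . \tag{4}
$$

### A.1 Proof of Proposition 3.1

Let $y^{(1)},\dots,y^{(j)}$ be the rate vectors of $j$ documents. Let $\zeta$ be a primitive $j$-th root of unity and put $\tilde y=\sum_s\zeta^sy^{(s)}$. The cumulants of $\tilde y$ of orders below $j$ vanish, and the one of order $j$ is $j$ times that of $y$. Hence
$$
F:=j^{-1}\sigma^{-j}\prod_i\langle h_i,\tilde y\rangle
$$
has mean $T_j(h_1,\dots,h_j)$. This is Good's formula [4]. Expand $F$ in the $jM$ rates, and replace each power of a rate by the falling factorial of the corresponding count. The resulting statistic $f$ has conditional mean $F$, and our estimate is its real part.

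The $p$-th derivative of $F$ is a sum of at most $j^p$ product tensors. By (4),
$$
\mathbb E\big[|f|^2\mid y^{(1)},\dots,y^{(j)}\big]\le(Cj)^{Cj}\prod_i\sigma^{-2}\Big(|\langle h_i,\tilde y\rangle|^2+\sum_{s,m}y^{(s)}_mh_{im}^2\Big).
$$
Let $B=\max_k\|Z_k\|_{L^{2j}}\ge1$. By the Marcinkiewicz–Zygmund inequality, the first term in the bracket has $L^j$ norm at most $Cj^2B^2\sigma^2\|D^\top h_i\|^2$. Since $D_{mk}\le H/M$, the second has $L^j$ norm at most $CjBL\|h_i\|^2/M$. Now use $L/\sigma^2=cK^2/L$ and Hölder's inequality. ∎

### A.2 Estimation in operator norm

**Lemma A.1.** *Let $\Phi$ be a random $n$-linear form on $\mathbb R^p$, $n\le r$, with second moment at most $v$ at unit vectors. From $N\ge Cp$ copies, one can estimate $\mathbb E\Phi$ within $C\sqrt{vp/N}$ in norm. The failure probability can be made smaller than any fixed constant by enlarging $C$.*

*Proof.* Take a $1/(2n)$-net of the sphere with at most $(1+4n)^p$ points. At each $n$-tuple from the net, take the median of the means of $C'p$ blocks [19]. By Chebyshev's and Hoeffding's inequalities, it is within $C\sqrt{vp/N}$ of the truth except with probability $e^{-C'p/8}$. A union bound covers all tuples when $C'$ is large. Output the form closest to these values in the maximum norm. The norm of any form is at most twice its maximum on the net, which gives the claim. ∎

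## B Appendix. The upper bounds

### B.1 Proof of Theorem 3.3(a)

Put $\theta^2=(M\tau^2+K\tau^3\tau_*^{r-3})/N$ and assume $\theta\le1/C$. We show that $\mathrm{err}_{\ell_1}\le C\gamma\theta$ with probability at least $0.99$. Each step is analyzed conditionally on the success of the earlier ones, and fails with a small constant probability.

**Step 1.** Let $\bar d=D\mathbf 1/K$ and
$$
V=\sqrt M\gamma^{-1}(D-\bar d\,\mathbf 1^\top),\qquad \tilde V=\sqrt M\gamma^{-1}(D-\hat d_0\mathbf 1^\top).
$$
Then $V\mathbf 1=0$, and the other $K-1$ singular values of $V$ lie in $[1/H,H]$. The vector $x-(\mathbf 1^\top x)\bar d$ is centered, with mean squared norm at most $\sigma^2H^2\gamma^2K/M+2L$. The length $\mathbf 1^\top x$ has mean $L$ and variance at most $CL^2$. Chebyshev's inequality, applied to both averages, gives
$$
\|\tilde V-V\|^2=\frac{KM}{\gamma^2}\|\hat d_0-\bar d\|^2\le\frac CN\Big(1+\frac{M\tau}K\Big)\le C\theta^2 .
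$$
In particular $\|\hat d_0\|\le C/\sqrt M$. As $D^\top h(u)=\tilde V^\top u$, we get $q(h(u))^2\le C\tau\|u\|^2$.

**Step 2.** The matrix being estimated is $\tilde V\tilde V^\top$. By Proposition 3.1 and Lemma A.1, the error is at most $C\tau\sqrt{M/N}$, so the estimate is within $C\theta$ of $VV^\top$. The inequalities of Weyl and Davis–Kahan give
$$
\|W\|+\|W^\dagger\|\le C,\qquad\|WVV^\top W^\top-I\|\le C\theta,\qquad\|W^\dagger W\tilde V-\tilde V\|\le C\theta .
$$
Let $\Xi$ be the $K\times K$ matrix with first row $\mathbf 1^\top/\sqrt K$ and remaining rows $W\tilde V$. Since $V\mathbf 1=0$, we have $\|\Xi\Xi^\top-I\|\le C\theta$. So $\|\Xi-O\|\le C\theta$ for an orthogonal matrix $O$, with columns $o_k$. Moreover $D^\top g(u)=\Xi^\top u$. Using $\tau_{\rm len}\le2K\tau$, we also get $q(g(u))^2\le C\tau\|u\|^2$.

**Step 3.** We have $\mathcal T_j=\sum_k\kappa_{jk}(\Xi e_k)^{\otimes n_j}$. The form $\sum_k\kappa_{jk}e_k^{\otimes n_j}$ has norm at most $C$, so $\mathcal T_j$ is within $C\theta$ of $\sum_k\kappa_{jk}o_k^{\otimes n_j}$. By Proposition 3.1, Lemma A.1 and (3), $\|\hat{\mathcal T}_j-\mathcal T_j\|\le C\theta$. The fitted forms therefore satisfy
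$$
\Big\|\sum_kt_{jk}\hat o_k^{\otimes n_j}-\sum_k\kappa_{jk}o_k^{\otimes n_j}\Big\|\le C\theta\qquad(3\le j\le r).
$$
Fix $k$, choose $j$ with $|\kappa_{jk}|\ge1/H$, and insert $o_k$ in $n_j-2$ arguments. We obtain a matrix that is diagonal in the basis $(\hat o_l)$ and within $C\theta$ of $\kappa_{jk}o_ko_k^\top$. Some $\hat o_l$ has an eigenvalue of modulus at least $1/H-C\theta$. Its eigenvalue equation shows that its component orthogonal to $o_k$ is at most $C\theta$. Distinct $k$ give distinct $l$. After relabeling, there are signs $s_k$ with
$$
\|\hat o_k-s_ko_k\|\le C\theta,\qquad\|D^\top g(\hat o_k)-s_ke_k\|\le C\theta . \tag{5}
$$

**Step 4.** The selected $j$ has $|\kappa_{jk}|\ge1/(2H)$, and the first value is $s_k^{n_j}\kappa_{jk}+O(\theta)$. Since $n_j-1\ge2$, (5) shows that the second has mean $s_k^{n_j-1}\kappa_{jk}+O(\theta)$. Its variance is at most $C\tau^2\tau_{\rm len}\tau_*^{j-3}/N\le C\theta^2$. Hence each sign is wrong after the correction with probability at most $C\theta^2$. By Markov's inequality, the fraction of wrong signs is at most $C\theta^2$.

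Finally, $d_k=\hat d_0+\gamma M^{-1/2}\tilde Ve_k$, so $\|\hat d_k-d_k\|_1\le\gamma\|W^\dagger\hat o_k'-\tilde Ve_k\|$. This is at most $C\gamma\theta$ if the sign is right, and at most $C\gamma$ in any case. Averaging over $k$ proves the claim. An $\ell_1$ projection onto the simplex at most doubles the error. ∎

### B.2 The upper bound in Theorem 3.2

Let $J=\log N/\log\tau_*$. Since $\tau_*\le M^2$, we have $J\to\infty$. The hypotheses imply that $M$, $K$, $\tau$ and $(CJ)^{CJ}$ are all $N^{o(1)}$. Fix $\eta\in(0,1)$ and set $n=\lfloor(1-\eta)J\rfloor$.

**Moments.** Choose an even $r$ with $(r-1)!!>\max(a,b)^r+1$. The $r$-th moment is a continuous function of $(\kappa_3,\dots,\kappa_r)$, equal to $(r-1)!!$ at the origin. Hence $\mathcal B\subset\mathcal A_r$ after enlarging $H$. Appendix B.1 then applies with $\theta=N^{-1/2+o(1)}$. Since $K\theta^2\to0$, with probability at least $0.99-o(1)$ the bounds (5) hold after Step 4 with every $s_k=1$.

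For $3\le j\le n$ we have $|\kappa_{jk}|\le(Cj)^{2j}$. So $\mathcal T_j(\hat o_k,\dots,\hat o_k)$ differs from $\kappa_{jk}$ by at most $N^{-1/2+o(1)}$. By Proposition 3.1 and (3), its estimate has variance at most
$$
(Cj)^{Cj}\tau^3\tau_*^{j-3}/N\le N^{-\eta+o(1)} .
$$
By Chebyshev's inequality and a union bound, all these cumulants are estimated within $N^{-\eta/3}$ with probability $1-o(1)$.

Write
$$
z(t)=\frac{b-a}2+w\cos t,\qquad w=\frac{a+b}2,\qquad\text{so that}\quad w|\sin t|=\sqrt{(z+a)(b-z)} .
$$
Fix $k$ and let $Z_k=z(t)$ with $t\in[0,\pi]$. For $i\le n$, $\cos it$ is a polynomial of degree $i$ in $Z_k$ with coefficients at most $C^i$. The moment-cumulant formula thus gives estimates $\hat c_i$ of $\mathbb E\cos it$ with error at most $(Cn)^{Cn}N^{-\eta/3}\le N^{-\eta/4}$.

**From moments to the law.** Let $\psi(u)=\sum_{i\ge1}i^{-1}\sin iu$, which equals $(\pi-u)/2$ on $(0,2\pi)$. Favard's theorem [9] states that
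$$
\psi_n(u)=\frac\pi{2n}\sum_{i=1}^{n-1}\cot\Big(\frac{i\pi}{2n}\Big)\sin iu\qquad\text{satisfies}\qquad\int_{-\pi}^\pi|\psi-\psi_n|=\frac{\pi^2}{2n}.
$$
The error $e=\psi-\psi_n$ has sine coefficients $n^{-1}\ell(i/n)$, where $\ell(s)=1/s-\frac\pi2\cot(\frac{\pi s}2)1_{\{s<1\}}$. The function $\ell$ is continuous, with $\ell(0)=0$ and $|\ell'(s)|\le C/(1+s^2)$. Multiplication by $\sin u$ takes differences of coefficients, so Parseval's identity gives $\int|e(u)\sin u|\,du\le Cn^{-3/2}$.

For $t,\phi\in[0,\pi]$ with $t\ne\phi$, we have $\pi1_{\{t<\phi\}}=\phi+\psi(\phi-t)+\psi(\phi+t)$. We therefore estimate the tail function $G(z)=\mathbb P(Z_k>z)$ by
$$
\hat G(z(\phi))=\frac\phi\pi+\frac1n\sum_{i=1}^{n-1}\cot\Big(\frac{i\pi}{2n}\Big)\hat c_i\sin i\phi . \tag{6}
$$
The errors in the $\hat c_i$ contribute $o(1/n)$. Using $|\sin\phi|\le|\sin t|+|\sin(\phi-t)|$, as in [10], we get
$$
\int_{-a}^b|\hat G-G|\le\frac w\pi\,\mathbb E\int_{-\pi}^\pi|e(\phi-t)\sin\phi|\,d\phi+o(1/n)\le\frac\pi{2n}\,\mathbb E\sqrt{(Z_k+a)(b-Z_k)}+o(1/n).
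$$
By Jensen's inequality, the last expectation is at most $\sqrt{ab-1}$. Clip $\hat G$ to $[0,1]$ and take its decreasing rearrangement. Neither operation increases the $L^1$ distance to $G$ [20], and the result defines a law $\hat\nu_k$. As $W_1$ is the $L^1$ distance between tail functions, letting $\eta\to0$ completes the proof. ∎

## C Appendix. The lower bounds

Let $(P_t)_{0\le t\le1}$ be a smooth path of positive laws for one document. Its Fisher information is
$$
\mathcal I=\sum_x\frac{\dot P_t(x)^2}{P_t(x)}=\sup_f\frac{(\dot P_tf)^2}{\mathbb Ef^2},
$$
where $f$ ranges over finitely supported functions. We have $\|\sqrt{P_1}-\sqrt{P_0}\|^2\le\frac14\sup_t\mathcal I$, and hence
$$
N\sup_t\mathcal I\le1\quad\Longrightarrow\quad\mathrm{TV}(P_0^{\otimes N},P_1^{\otimes N})\le\tfrac12 . \tag{7}
$$

### C.1 Building blocks

**A topic matrix.** Take $K$ nonconstant columns of a Sylvester–Hadamard matrix whose order lies in $(K,2K]$. Stack as many copies as fit in $M$ rows, and pad with zero rows. The resulting matrix $G$ satisfies $\mathbf 1^\top G=0$ and $G^\top G=M'I$ with $M/2\le M'\le M$. Put
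$$
D^\circ=\frac1M\Big(\mathbf 1\mathbf 1^\top+\frac\gamma4G\Big)\in\mathcal D .
$$
Its entries lie in $[3/(4M),5/(4M)]$, and its columns are at $\ell_1$ distance at least $\gamma/8$ from each other.

**A two-point law.** The roots of $(z+a)(b-z)=ab-1$ lie in $(-a,b)$ and have product $-1$. The centered law $\nu_{\rm two}$ on these roots has variance $1$ and third cumulant $b-a$.

**A spread-out law.** For every $\eta>0$, there is a probability density $p$ on the circle that is a strictly positive even trigonometric polynomial, such that the law $\nu_p$ of $z(t)$ lies in $\mathcal B$ and
$$
\int w|\sin t|\,p(t)\,dt\ge(1-\eta)\sqrt{ab-1}. \tag{8}
$$
Indeed, by Fejér's theorem, the laws arising from such polynomials form a convex set that is weakly dense among the laws on $[-a,b]$. Pick one close to $\nu_{\rm two}$. Since $ab>1$, the point $(0,1)$ is interior to the set of possible pairs $(\mathbb EZ,\mathbb EZ^2)$. So three fixed members of the set have pairs surrounding it, and mixing in a small amount of them restores the first two moments. The density of $\nu_p$ on $[-a,b]$ is bounded below.

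**A background law.** Let $U$ have density $\rho\propto\exp(-1/(1-u^2))$ on $(-1,1)$. Cauchy's estimate on the disc of radius $(1-u^2)^2/6$ gives $|\rho^{(s)}|\le e\,s!\,6^s(1-u^2)^{-2s}\rho$. Hence $\int(\rho^{(s)})^2/\rho\le(Cs)^{6s}$. Add a small multiple of $U$ to an independent variable with law $\nu_{\rm two}$, and rescale to variance $1$. The resulting law $\nu_{\rm bg}$ has compact support inside $(-a,b)$, and nonzero third cumulant if $b\ne a$. By convexity, its density $\varphi$ satisfies
$$
\int(\varphi^{(s)})^2/\varphi\le(Cs)^{6s}\qquad(s\ge1). \tag{9}
$$

**Admissible orders.** For $r=3$, use $\nu_{\rm two}$ with $b\neq a$. For $r=4$ and $c\ge1$, use the uniform law on $\pm1$. For $c\ge2r$, use Gaussian quadrature as follows. The normal moments are the $(1,1)$ entries of the powers of the infinite tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\sqrt2,\dots$. If $r=2m$, keep its leading block of size $m$. If $r=2m+1$, keep the block of size $m+1$ and set its last diagonal entry to $1$. Counting closed walks shows that the spectral measure at $e_1$ first differs from the normal law in moment $r$. Its support lies above $-2\sqrt m\ge-\sqrt{2r}$.

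### C.2 The price of a derivative

Let $K_1=2\lfloor K/4\rfloor$ and $K_2=K-K_1$. From now on, the $Z_k$ with $k>K_1$ have law $\nu_{\rm bg}$, and $D\in\mathcal D$ has all entries at least $1/(2M)$. Then $y_m\ge L/(CM)$ surely. Put
$$
d_*=\frac1{K_2}\sum_{k>K_1}d_k,\qquad v_l=d_l-d_*\quad(l\le K_1).
$$
By the definition of $\mathcal D$, the matrix with columns $v_l$ has norm at most $2H\gamma/\sqrt M$. For a tensor $U$ of order $p$, write $\partial[U]F=\sigma^p\langle U,\nabla^pF\rangle$. Differentiation in $Z_k$ is then $\partial[d_k]$.

**Lemma C.1.** *Let $U$ be a tensor of order $p$ that depends only on $Z_1,\dots,Z_{K_1}$, and let $j=p+s\ge1$. For every finitely supported $f$,*
$$
\big(\mathbb E\,\partial[d_*]^s\,\partial[U]F\big)^2\le(Cj)^{Cj}\;\tau_{\rm len}^{-s}\Big(\frac M{\gamma^2\tau}\Big)^p\,\mathbb E\|U\|_F^2\;\mathbb Ef^2 .
$$

*Proof.* Note that $M/(\gamma^2\tau)=ML/K^2$. By (4) and the lower bound on $y_m$,
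$$
|\partial[U]F(y)|^2\le p!\,(CML/K^2)^p\,\|U\|_F^2\;\mathbb E[f^2\mid y]. \tag{10}
$$
Apply this to $d_*^{\otimes s}\otimes U$ and use $\|d_*\|^2\le H/M$. By Cauchy–Schwarz, the claim holds with $L/K^2$ in place of $\tau_{\rm len}^{-1}$.

Alternatively, $\partial[d_*]=K_2^{-1}\sum_{k>K_1}\partial/\partial Z_k$. Let $\Phi$ be the joint density of the background variables. Integration by parts turns the expectation into $\mathbb E[\chi\,\partial[U]F]$, where
$$
\chi=(-K_2)^{-s}\sum_{k_1,\dots,k_s>K_1}\frac{\partial_{k_1}\cdots\partial_{k_s}\Phi}{\Phi}.
$$
Each summand is a product of independent centered factors, one for each distinct index. Two summands are thus orthogonal unless they use the same set of indices. At most $K_2^ss^s$ pairs do, so (9) gives $\mathbb E\chi^2\le(Cj)^{Cj}K^{-s}$. Since $\chi$ is independent of $U$, (10) and Cauchy–Schwarz prove the claim with $1/K$ in place of $\tau_{\rm len}^{-1}$. Finally, $\min(L/K^2,1/K)\le2/\tau_{\rm len}$. ∎

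### C.3 The lower bounds in Theorem 3.2

Fix $\eta\in(0,1)$ and a density $p$ satisfying (8). Constants may now depend on $\eta$. For $j\ge3$, put $n=j+\deg p$. Place mass $\frac{2\pi}np(t)$ at each point of the grid $\frac{2\pi}n\mathbb Z$ on the circle, and let $\mu_0$ be the image under $z$. Define $\mu_1$ in the same way from the shifted grid $\frac{2\pi}n(\mathbb Z+\frac12)$. Both grids integrate trigonometric polynomials of degree below $n$ exactly. So $\mu_0$ and $\mu_1$ lie in $\mathcal B$ and have the same moments up to order $j-1$.

If $t$ is on the shifted grid, the distance from $z(t)$ to the support of $\mu_0$ is at least $w(\frac\pi n|\sin t|-\frac{\pi^2}{2n^2})$. Integrating against $\mu_1$ and using (8) gives, for all large $j$,
$$
W_1(\mu_0,\mu_1)\ge(1-\eta)^2\,\frac\pi j\sqrt{ab-1}.
$$
Take $D=D^\circ$. Give $Z_2,\dots,Z_K$ the law $\nu_{\rm bg}$, and give $Z_1$ the law
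$$
\nu^t=\eta\nu_p+(1-\eta)\big((1-t)\mu_0+t\mu_1\big),\qquad0\le t\le1 .
$$
By Taylor's formula with integral remainder, $\int h\,d(\mu_1-\mu_0)=\int_{-a}^b\varrho\,h^{(j)}$ for smooth $h$, with $|\varrho|\le2(a+b)^{j-1}/(j-1)!\le C$. The law $\nu^t$ dominates a fixed multiple of Lebesgue measure on $[-a,b]$. Hence, for a function $\omega$ with $|\omega|\le C$,
$$
\dot P_tf=\mathbb E\big[\omega(Z_1)\,\partial[d_1]^jF\big].
$$
Expand $\partial[d_1]^j=(\partial[d_*]+\partial[v_1])^j$ and apply Lemma C.1 to each term. This gives
$$
\mathcal I\le(Cj)^{Cj}\,\tau_*^{-j}.
$$

As $j\to\infty$, both $\nu^0$ and $\nu^1$ tend to $\nu_p$, which differs from $\nu_{\rm bg}$. So for large $j$, the distance $\mathrm{err}_W$ between the two models is $W_1(\nu^0,\nu^1)=(1-\eta)W_1(\mu_0,\mu_1)$. An estimator achieving less than half of this distance would distinguish the models with success probability $0.95$ under each. By (7), for all large $j$,
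$$
N(Cj)^{Cj}\tau_*^{-j}\le1\quad\Longrightarrow\quad\delta^*\ge(1-\eta)^3\,\frac\pi{2j}\sqrt{ab-1}.
$$
For the first assertion, take $j=\lceil(1+\eta)\log N/\log\tau_*\rceil$ and let $\eta\to0$. For the second, take a large fixed $j>A$. ∎

### C.4 Information about the topics

Let $\nu^\circ$ witness that $r$ is admissible. Choose $b>\max(a,1/a)$ beyond its support, and fix one law $\nu_p$. Give $Z_1,\dots,Z_{K_1}$ the law
$$
\nu=(1-\lambda)\nu^\circ+\lambda\nu_p,\qquad\lambda=\lambda_0\tau_*^{-r}.
$$
Its cumulants satisfy $|\kappa_j|\le C\lambda$ for $3\le j<r$. If $\lambda_0$ is small and $H$ is large, both in terms of $c$ and $r$, then $\nu$ and $\nu_{\rm bg}$ lie in $\mathcal A_r$.

**Lemma C.2.** *Let $D$ move with a velocity $\dot D$ that vanishes outside the first $K_1$ columns and satisfies $\dot D\mathbf 1=0$. Put $\Delta=M\|\dot D\|_F^2/\gamma^2$. Then $\mathcal I\le C\Delta\tau^{-2}$. If moreover $\dot D=DA$, where $A$ is skew-symmetric, supported on the leading $K_1\times K_1$ block, and $A\mathbf 1=0$, then*
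$$
\mathcal I\le C\Delta\,\tau^{-3}\,\tau_*^{-(r-3)} .
$$

*Proof.* Let $R=\lceil2r+4H+4\rceil$ and $Z\sim\nu$. By the moment-cumulant recursion, the functional
$$
h\mapsto\mathbb E[Zh(Z)]-\sum_{j=1}^{R-1}\frac{\kappa_{j+1}}{j!}\,\mathbb Eh^{(j)}(Z)
$$
vanishes on polynomials of degree below $R$. By Taylor's formula, it equals $\int_{-a}^b\varrho\,h^{(R)}$ with $|\varrho|\le C$. The law $\nu$ dominates $\lambda/C$ times Lebesgue measure on $[-a,b]$. So this integral is $\mathbb E[\omega_R(Z)h^{(R)}(Z)]$ for a function with $\mathbb E\omega_R^2\le C/\lambda$. For $j<R$, let $\omega_j$ be the constant $\kappa_{j+1}/j!$.

Since $\dot D\mathbf 1=0$, we have $\dot Pf=\sum_l\mathbb E\big[Z_l\,\partial[\dot d_l]F\big]$. Apply the expansion to each $Z_l$ and substitute $d_l=d_*+v_l$:
$$
\dot Pf=\sum_{j=1}^R\sum_{i=0}^j\binom ji\,\mathbb E\,\partial[d_*]^{j-i}\,\partial[U_{ji}]F,\qquad U_{ji}=\sum_{l\le K_1}\omega_j(Z_l)\,v_l^{\otimes i}\otimes\dot d_l .
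$$
These tensors satisfy
$$
\mathbb E\|U_{ji}\|_F^2\le C(\gamma^2/M)^i\,\mathbb E\omega_j^2\,\|\dot D\|_F^2 .
$$
For $i\ge1$, this follows from the orthogonality of the tensors $e_l^{\otimes i}\otimes\dot d_l$ and the norm bound on the matrix of the $v_l$. For $i=0$, it follows from independence and $\sum_l\dot d_l=0$. By Lemma C.1, the square of the $(j,i)$ term is at most
$$
C\,\frac\Delta\tau\,\mathbb Ef^2\cdot\Big[\mathbb E\omega_j^2\;\tau^{-i}\,\tau_{\rm len}^{-(j-i)}\Big]. \tag{11}
$$

By (1), $\tau\le K^{2H+2}$. Either $\tau_*=\tau$ or $\tau_*\ge K$, so $\tau\le\tau_*^{2H+2}$. For $j=R$, the bracket in (11) is therefore at most $C\tau_*^{r-R}\le C\tau^{-2}\tau_*^{-r}$. For $j<R$, the weight is constant, so $U_{j0}=0$, and the remaining brackets are at most $C/\tau$. This proves the first bound.

If $\dot D=DA$, then $\dot d_l=\sum_kA_{kl}v_k$. For $j<R$, the tensor $U_{j1}=\omega_j\sum_{k,l}A_{kl}\,v_l\otimes v_k$ is antisymmetric, so $\partial[U_{j1}]=0$. Only terms with $i\ge2$ remain, and their brackets are at most $C\kappa_{j+1}^2\tau^{-2}\tau_*^{-(j-2)}$. This is at most $C\tau^{-2}\tau_*^{-(r-3)}$, directly if $j+1\ge r$, and by $|\kappa_{j+1}|\le C\lambda$ otherwise. ∎

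### C.5 Proof of Theorem 3.3(b)

We apply Assouad's method to two families
$$
D_s=D^\circ+\frac{\gamma\theta}MX_s,\qquad s\in\{\pm1\}^p,
$$
where $\theta$ and $\gamma\theta\sqrt{\log K}$ are below a small constant. Let $n=K_1/2$. Write $|X|_q$ for the $\ell_q$ norm of the entries, normalized as an average over the $MK$ positions.

*Shifts.* View $s$ as an $\lfloor M/2\rfloor\times n$ matrix. Let $X_s=s\otimes\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, padded with zeros.

*Rotations.* Let $B_s$ be the skew-symmetric $n\times n$ matrix with entries $s_{ij}/\sqrt n$ above the diagonal. Let $E\in\mathbb R^{K\times n}$ have columns $(e_{2i-1}-e_{2i})/\sqrt2$. Put $Q_s=\exp(\theta EB_sE^\top)$ and $D_s=D^\circ Q_s$, so that
$$
X_s=\frac1{4\theta}\,GE(e^{\theta B_s}-I)E^\top .
$$

**Good vertices.** In each family, a set $\Omega$ containing at least $3/4$ of the vertices satisfies
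$$
\|X_s\|\le C\sqrt M,\qquad|X_s|_4\le C,\qquad|X_s|_\infty\le C\sqrt{\log K}, \tag{12}
$$
and also $\|B_s\|\le C$ for rotations. The operator norm bounds are the standard ones for random sign matrices [21]. The other bounds are immediate for shifts.

For rotations, a uniformly random $B_s$ has the same law as $\Sigma B_s\Sigma$, where $\Sigma$ is an independent diagonal matrix of random signs. Given $B_s$, each entry of $GE\Sigma(e^{\theta B_s}-I)\Sigma$ is, up to sign, a Rademacher sum of variance at most $2\theta^2\|B_s\|^2$. The bound on $|X_s|_4$ follows from Markov's inequality. The bound on $|X_s|_\infty$ follows from Hoeffding's inequality, because $G$ has at most $2K$ distinct nonzero rows.

**Edges.** Move one coordinate of $s\in\Omega$ linearly to its opposite value. For shifts, $\|\dot X\|_F^2=16$. For rotations, $\|\dot Q\|_F\le\theta\|\dot B\|_F\le C\theta/\sqrt K$, so $\|\dot X\|_F^2\le CM/K$ and $|\dot X|_\infty\le C$. Thus (12) holds along the edge with a larger constant. Since $\mathbf 1^\top X=0$, the whole path lies in $\mathcal D$ and has entries at least $1/(2M)$.

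Lemma C.2 applies with $\Delta=\theta^2\|\dot X\|_F^2/M$, and with $A=Q^\top\dot Q$ for rotations. By (7), the corpora at adjacent good vertices are within total variation $1/2$ as soon as
$$
N\le\frac{M\tau^2}{C\theta^2}\quad\text{(shifts)},\qquad N\le\frac{K\tau^3\tau_*^{r-3}}{C\theta^2}\quad\text{(rotations)}. \tag{13}
$$

**Separation.** Let $s,s'\in\Omega$ differ in a fraction $\rho(s,s')$ of their coordinates. Then $|X_s-X_{s'}|_2^2\ge\rho/C$. For rotations, this uses $\|e^{\theta B}-e^{\theta B'}\|_F\ge\frac\theta2\|B-B'\|_F$, which follows from the power series when $\theta\|B\|$ and $\theta\|B'\|$ are small.

By (12), each column of $D_s$ is within $C\gamma\theta$ in $\ell_1$ of the same column of $D^\circ$. So the identity is the best matching between $D_s$ and $D_{s'}$. Hölder's inequality, in the form $|X|_1\ge|X|_2^3/|X|_4^2$, gives
$$
\mathrm{err}_{\ell_1}(D_s,D_{s'})=\frac{\gamma\theta}2\,|X_s-X_{s'}|_1\ge\frac{\gamma\theta}C\,\rho(s,s')^{3/2}.
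$$

**Testing.** Given an estimator $\hat D$, let $\hat s\in\Omega$ minimize $\mathrm{err}_{\ell_1}(\hat D,D_{\hat s})$. Draw $s$ uniformly from $\Omega$, and assume the bound in (13) for the family at hand. In each coordinate direction, at least $2^{p-2}$ edges have both ends in $\Omega$. On each such edge, the two probabilities of getting that coordinate wrong sum to at least $1/2$. Hence $\mathbb E\rho(\hat s,s)\ge1/8$, and $\rho(\hat s,s)\ge1/16$ with probability at least $1/16>0.05$. On this event, the triangle inequality gives $\mathrm{err}_{\ell_1}(\hat D,D_s)\ge\gamma\theta/C_1$ for a constant $C_1$.

Take $\theta=2C_1\varepsilon/\gamma$, which the hypothesis on $\varepsilon$ permits. Then $N^*$ exceeds both bounds in (13), and so $N^*\ge N_r/C$. ∎
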